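# A Short Proof and a Sharp Correction of a Convergence Theorem for Systems of General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inchan and Petrot stated a strong convergence theorem for a three-step projection method. The method seeks a solution of a system of general variational inequalities, with strongly monotone Lipschitz operators on a Hilbert space, that is also related to a $\tau$-Lipschitz mapping through a fixed point condition. The theorem is false as published. We give a short proof of a corrected version, in which their condition $\tau\xi<1$ is replaced by $\tau(p_1+(1-p_1)\xi)<1$, where $p_1$ and $\xi$ are constants determined by the data. This proves the published statement whenever $\tau\le1$ or $p_1=0$. For every admissible triple $(\tau,p_1,\xi)$ that violates the new condition, we give a counterexample on the real line. The same proof shows that the published hypotheses suffice if the last step of the method is modified.

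## 1. Introduction

Variational inequalities go back to Stampacchia [1], and the general variational inequality, which involves a second operator $g$, to Noor [2]. Verma [3] and Chang et al. [4], among others, studied projection methods for systems of variational inequalities. Inchan and Petrot [5] considered a cyclic system of three general variational inequalities with strongly monotone Lipschitz operators, together with a $\tau$-Lipschitz mapping $S$ that fixes the first component of a solution. Their main result, [5, Theorem 3.2], asserts that a three-step iteration converges strongly to that solution.

Several convergence proofs in this area have since been shortened. Ceng et al. [6] expressed a system as a fixed point problem for one composite mapping, and Saejung and Wongchan [7] gave a short proof of their theorem. Saeidi [8] used the contraction principle to show that Verma's system reduces to a single inequality. Closest to our approach, Soori et al. [9] used the contractivity of a three-fold composite to shorten the last part of a convergence proof for a viscosity method. These works have no operators $g_i$, and they do not treat mappings $S$ with an arbitrary Lipschitz constant. Benhadid [10] pointed out an error in other papers on systems, unrelated to the one discussed below. We know of no earlier correction or second proof of [5, Theorem 3.2].

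In this paper we apply the idea of a composite mapping to the method of [5]. This gives a short proof, and it also shows that **the theorem cannot be proved as published, because it is false** (Example 3.3). With the constants $p_1$ and $\xi$ defined in (2.2), the published hypothesis is $\tau\xi<1$, whereas the iteration is governed by $\tau\Delta$, where $\Delta=p_1+(1-p_1)\xi$. Under the remaining hypotheses of [5], we prove that the method converges if $\tau\Delta<1$, and that a modified method converges if $\tau\xi<1$ (Theorem 3.2). The first result contains the published statement for every triple $(\tau,p_1,\xi)$ for which that statement is true (Corollary 3.4 and Proposition 3.5). Our proofs use no result from [5].

## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $I$ is the identity mapping.

**Definition 2.1.** A mapping $A:H\to H$ is *$b$-Lipschitz* if $\|Au-Av\|\le b\|u-v\|$ for all $u,v\in H$. It is *$a$-strongly monotone*, where $a>0$, if $\langle Au-Av,u-v\rangle\ge a\|u-v\|^2$ for all $u,v\in H$.

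Lipschitz constants add under sums and multiply under compositions. Apart from this, we need only Banach's contraction principle and two standard facts about the metric projection $P_C$: it is $1$-Lipschitz, and

$$u=P_Cz\iff u\in C\ \text{ and }\ \langle u-z,w-u\rangle\ge0\ \text{ for all } w\in C. \tag{2.1}$$

The following assumption is part of the hypotheses of [5, Theorem 3.2].

**(A)** For $i=1,2,3$, the mapping $T_i:H\to H$ is $\nu_i$-strongly monotone and $\mu_i$-Lipschitz, the mapping $g_i:H\to H$ is $\lambda_i$-strongly monotone and $\delta_i$-Lipschitz, $r_i>0$, and $p_i:=\sqrt{1-2\lambda_i+\delta_i^2}<1$.

Under (A), we write

$$\Phi_i=\sqrt{1-2r_i\nu_i+r_i^2\mu_i^2},\qquad \theta_i=\frac{\Phi_i+p_i}{1-p_i},\qquad \xi=\theta_1\theta_2\theta_3,\qquad \Delta=p_1+(1-p_1)\xi. \tag{2.2}$$

The problem is to find $(x^*,y^*,z^*)\in H^3$ such that $g_1(x^*),g_2(y^*),g_3(z^*)\in C$ and, for all $w\in C$,

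$$\begin{aligned}
\langle r_1T_1y^*+g_1(x^*)-g_1(y^*),\,w-g_1(x^*)\rangle&\ge0,\\
\langle r_2T_2z^*+g_2(y^*)-g_2(z^*),\,w-g_2(y^*)\rangle&\ge0,\\
\langle r_3T_3x^*+g_3(z^*)-g_3(x^*),\,w-g_3(z^*)\rangle&\ge0.
\end{aligned}\tag{2.3}$$

This is problem (2.5) of [5]. The three membership conditions are not displayed there, but they are contained in the projection form [5, (2.6)] with which that paper works. It is also assumed in [5] that $C\subset g_i(H)$, which the next lemma shows to be automatic.

The estimates in the lemma are standard. Inequality (2.4) goes back to Zarantonello [11], and the splitting of $g_i-r_iT_i$ is also used in [5].

**Lemma 2.2.** *Assume* (A). *For each $i$,*

(a) *$I-g_i$ is $p_i$-Lipschitz, and $K_i:=P_C(g_i-r_iT_i)$ is $(\Phi_i+p_i)$-Lipschitz;*

(b) *$g_i$ is bijective, and $G_i:=g_i^{-1}K_i$ is $\theta_i$-Lipschitz.*

*Proof.* If $A$ is $a$-strongly monotone and $b$-Lipschitz and $r>0$, expanding the square gives

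$$\|(u-v)-r(Au-Av)\|^2\le(1-2ra+r^2b^2)\|u-v\|^2. \tag{2.4}$$

Thus $I-g_i$ is $p_i$-Lipschitz and $I-r_iT_i$ is $\Phi_i$-Lipschitz. Since $g_i-r_iT_i=(I-r_iT_i)-(I-g_i)$, part (a) follows.

The equation $g_i(u)=w$ says that $u$ is a fixed point of the contraction $u\mapsto w+(I-g_i)u$, so it has exactly one solution. Moreover, $\|g_i(u)-g_i(v)\|\ge(1-p_i)\|u-v\|$ by (a). Hence $g_i^{-1}$ is $(1-p_i)^{-1}$-Lipschitz, which gives (b). □

## 3. Main Results

We first rewrite the problem in terms of the mappings $G_i$.

**Remark 3.1.** Assume (A). By (2.1), the first line of (2.3), together with $g_1(x^*)\in C$, means that $g_1(x^*)=K_1y^*$. The other two lines are read in the same way. So $(x^*,y^*,z^*)$ solves (2.3) if and only if

$$x^*=G_1y^*,\qquad y^*=G_2z^*,\qquad z^*=G_3x^*. \tag{3.1}$$

Let $S:H\to H$, $x_0\in H$ and $\{\alpha_n\}\subset[0,1]$ be given. The method of [5], a Mann-type iteration [12], is the following.

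**Algorithm 1.** For $n\ge0$, compute

$$\begin{aligned}
g_3(z_n)&=P_C[g_3(x_n)-r_3T_3x_n],\\
g_2(y_n)&=P_C[g_2(z_n)-r_2T_2z_n],\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_nS\big(x_n-g_1(x_n)+P_C[g_1(y_n)-r_1T_1y_n]\big).
\end{aligned}$$

We also consider the variant that treats $g_1$ in the same way as $g_2$ and $g_3$.

**Algorithm 2.** Compute $z_n$ and $y_n$ as above, and then

$$g_1(w_n)=P_C[g_1(y_n)-r_1T_1y_n],\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nSw_n.$$

**Theorem 3.2.** *Assume* (A). *Let $S:H\to H$ be $\tau$-Lipschitz, let $(x^*,y^*,z^*)$ be a solution of* (2.3) *with $Sx^*=x^*$, and let $\{\alpha_n\}\subset[0,1]$ satisfy $\sum_n\alpha_n=\infty$. Put $q=\tau\Delta$ for Algorithm 1 and $q=\tau\xi$ for Algorithm 2. If $q<1$, then for every $x_0\in H$ the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ converge strongly to $x^*$, $y^*$, $z^*$, respectively, and*

$$\|x_n-x^*\|\le\exp\Big(-(1-q)\sum_{k<n}\alpha_k\Big)\|x_0-x^*\|. \tag{3.2}$$

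*Proof.* Both algorithms read $z_n=G_3x_n$, $y_n=G_2z_n$ and $x_{n+1}=(1-\alpha_n)x_n+\alpha_nSVx_n$, where

$$V=(I-g_1)+K_1G_2G_3\quad\text{(Algorithm 1)},\qquad V=G_1G_2G_3\quad\text{(Algorithm 2)}.$$

By Lemma 2.2, the first mapping has Lipschitz constant $p_1+(\Phi_1+p_1)\theta_2\theta_3=\Delta$, and the second has Lipschitz constant $\xi$. Both fix $x^*$, by (3.1). So $SV$ is $q$-Lipschitz and fixes $x^*$, and therefore

$$\|x_{n+1}-x^*\|\le(1-\alpha_n+\alpha_nq)\|x_n-x^*\|\le e^{-(1-q)\alpha_n}\|x_n-x^*\|.$$

This gives (3.2), so $x_n\to x^*$. By continuity, $z_n=G_3x_n\to z^*$ and $y_n=G_2z_n\to y^*$. □

We now compare this with the published statement. Theorem 3.2 of [5] claims convergence of Algorithm 1, with $\alpha_n\in(0,1)$, for operators as in (A) and a $\tau$-Lipschitz mapping $S$ that fixes the first component of a solution. Its conditions are

(i) $p_i\in\Big[0,\frac{\mu_i-\sqrt{\mu_i^2-\nu_i^2}}{2\mu_i}\Big)\cup\Big[\frac{\mu_i+\sqrt{\mu_i^2-\nu_i^2}}{2\mu_i},1\Big)$ for $i=1,2,3$;

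(ii) $\big|r_i-\nu_i/\mu_i^2\big|<\sqrt{\nu_i^2-4\mu_i^2p_i(1-p_i)}\big/\mu_i^2$ for $i=1,2,3$;

(iii) $\tau\xi<1$;

(iv) $\sum_n\alpha_n=\infty$.

We call these the *published hypotheses*. Condition (ii) excludes $p_i=1/2$, because $\nu_i\le\mu_i$. When $\nu_i=\mu_i=1$, we have $\Phi_i=|r_i-1|$, and (i) and (ii) reduce to

$$p_i<1,\qquad |r_i-1|<|1-2p_i|. \tag{3.3}$$

**Example 3.3.** Let $H=C=\mathbb R$ and $S=9I$. For each $i$, let $T_i=I$, $g_i=\frac34I$ and $r_i=1$, with $\nu_i=\mu_i=1$ and $\lambda_i=\delta_i=\frac34$. Then $p_i=\frac14$, $\Phi_i=0$ and $\theta_i=\frac13$. Hence (3.3) holds and $\tau\xi=\frac9{27}<1$. The triple $(0,0,0)$ solves (2.3), and $S0=0$. Thus the published hypotheses hold for any $\{\alpha_n\}\subset(0,1)$ satisfying (iv).

However, Algorithm 1 gives $z_n=-x_n/3$, $y_n=x_n/9$ and

$$x_{n+1}=(1-\alpha_n)x_n+9\alpha_n\Big(\frac{x_n}4-\frac{x_n}{36}\Big)=(1+\alpha_n)x_n.$$

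So $|x_n|\to\infty$ whenever $x_0\ne0$. This disproves Theorem 3.2 of [5]. Since neither $T_i$ nor $g_i$ depends on $i$, it also disproves Corollaries 3.4 and 3.5 of that paper.

The error occurs just after [5, (3.35)], where $\tau\Delta<1$ is inferred from $\tau\xi<1$, $\xi<1$ and $\Delta<1$. In the example these three inequalities hold, but $\tau\Delta=5/2$.

**Corollary 3.4.** *Under the published hypotheses, Algorithm 2 converges strongly to the solution $(x^*,y^*,z^*)$ of* (2.3) *with $Sx^*=x^*$. Algorithm 1 does so whenever $\tau\Delta<1$, and in particular whenever $\tau\le1$ or $p_1=0$.*

*Proof.* Apply Theorem 3.2. For the last assertion, note that $\tau\Delta=p_1\tau+(1-p_1)\tau\xi$, where $p_1<1$ and $\tau\xi<1$. This number is less than $1$ if $\tau\le1$ or $p_1=0$. □

The published statement fails for all the remaining values of $(\tau,p_1,\xi)$.

**Proposition 3.5.** *Let $p\in[0,1)$, $p\ne\frac12$, $\xi\ge0$ and $\tau>0$ satisfy*

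$$\tau\xi<1\le\tau\big(p+(1-p)\xi\big).$$

*Then there are data on $H=C=\mathbb R$, with $p_1=p$ and these values of $\xi$ and $\tau$, that have the following property. For every $\{\alpha_n\}\subset(0,1)$ satisfying* (iv), *the published hypotheses hold, but Algorithm 1 does not converge to a fixed point of $S$ from any $x_0\neq0$.*

*Proof.* The computation in Corollary 3.4 shows that $\tau>1$, so $\xi<1$. Since $p+|1-2p|\ge1-p>(1-p)\xi$, we can choose $s\in(0,|1-2p|)$ with $p+s>(1-p)\xi$. Define $t\in[0,1)$ by $(p+s)t^2=(1-p)\xi$, and take

$$T_1=T_2=T_3=I,\quad g_1=(1-p)I,\quad g_2=g_3=I,\quad (r_1,r_2,r_3)=(1+s,\,1+t,\,1-t),\quad S=\tau I,$$

each with its exact monotonicity and Lipschitz constants.

Then $(p_1,p_2,p_3)=(p,0,0)$ and $(\Phi_1,\Phi_2,\Phi_3)=(s,t,t)$. So (3.3) holds, and $\theta_1\theta_2\theta_3=(p+s)t^2/(1-p)=\xi$. The triple $(0,0,0)$ solves (2.3), and $0$ is the only fixed point of $S$.

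Finally, $G_3=tI$, $G_2=-tI$ and $K_1=-(p+s)I$. Hence $V=(p+(p+s)t^2)I=\Delta I$, and

$$x_{n+1}=\big(1+\alpha_n(\tau\Delta-1)\big)x_n.$$

Since $\tau\Delta\ge1$, we have $|x_n|\ge|x_0|>0$ for all $n$. □

**Remark 3.6.** Fix values of $\tau$, $p_1$ and $\xi$ allowed by the published hypotheses. By Corollary 3.4 and Proposition 3.5, the published conclusion holds for all data with these values if and only if $\tau\Delta<1$. A particular problem may still converge when $\tau\Delta\ge1$.

**Remark 3.7.** The argument in [5] follows the errors of the three sequences through thirty numbered formulas. It repeats the estimate (2.4) for the individual operators and iterates, and ends with a lemma of Weng [13] on recursive inequalities. Here (2.4) is proved once, the intermediate sequences are eliminated by composition, and the inequality $1-t\le e^{-t}$ replaces that lemma. Condition (i) is needed only to ensure $p_i<1$, and condition (ii) is not needed at all.
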